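# Polynomially β-Mixing Sequences and Independent Weighted Samples Have the Same Minimax Exponents in Bounded Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation of a parameter of the marginal law of a stationary sequence whose β-mixing coefficients are at most $Ak^{-a}$, where $a>0$. The model is any convex set of laws whose densities, with respect to a reference law, are uniformly bounded. The loss is any separable metric whose balls correspond to convex sets of laws. We prove that the minimax risk is that of a problem with independent observations, namely a weighted sample whose weights have tail at most $t^{-a}$ in the population. The comparison holds up to a constant factor and a change of the sample size from $n$ to $n^{1-\eta}$, for any $\eta>0$. It needs no smoothness, entropy or joint density condition. It extends to strong (α-) mixing for the uniform loss over polynomially many bounded functionals with convex level sets. As an application we find the minimax exponents for Hölder densities in every $L^p$ norm under β-mixing, and for the density and the hazard function in the uniform norm under strong mixing.

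**Keywords:** minimax rate, strong mixing, absolute regularity, weighted sampling, density estimation, hazard function.

## 1 Introduction

Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$ with marginal law $P$, of which $X_1,\dots,X_n$ are observed. Its strong mixing coefficients are
$$\alpha(k)=\sup\{|\Pr(E\cap E')-\Pr(E)\Pr(E')|:\ E\in\sigma(X_t:t\le0),\ E'\in\sigma(X_t:t\ge k)\}.$$
The coefficient $\beta(k)\ge\alpha(k)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. See Bradley [2].

Uniform rates for kernel estimators under strong mixing are given by Cai and Roussas [3], Liebscher [11] and Hansen [9]. Horng [10] proposes a Cauchy-transformation estimator of the density and the hazard function. He states the uniform rate $h^2+\sqrt{\log\log n}/(\sqrt n\,h)$ under a very weak mixing rate and with no condition on joint densities. This raises the question of what the best possible rate is when only the marginal model and the mixing rate are known.

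Thinning the sequence until it is nearly independent does not answer this question, because for $\beta(k)\asymp k^{-a}$ it keeps only about $n^{a/(1+a)}$ observations. Better upper bounds have been found problem by problem. Viennet [21] and Tribouley and Viennet [18] recover the independent rates for smooth densities when $\beta(k)$ decreases fast enough. Ziemann and Tu [23] treat least squares, Deb and Mukherjee [5] give bounds through bracketing entropy, and Lovas and Tukora [12] study medians of means under strong mixing. For independent data, Donoho and Liu [7] determine the rate for linear functionals on convex models. We know of no earlier result that determines the rate under mixing for general convex models and losses.

We do this by comparison with an experiment that has no dependence. Call a law $\nu$ of a pair $(X,L)\in\mathbb R^d\times[1,\infty)$ *admissible for $P$* if
$$X\sim P\qquad\text{and}\qquad \nu(L>t)\le t^{-a}\quad(t\ge1). \tag{1.1}$$
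A *weighted sample* consists of independent pairs $(X_i,L_i)$ with law
$$\mu_\nu(dx,dl)=\frac{l^{-1}\,\nu(dx,dl)}{\nu(1/L)}. \tag{1.2}$$
Thus a unit is selected with probability proportional to $1/L$, and its weight $L$ is recorded. The relation between $X$ and $L$ is unknown. This is a biased sampling model in the sense of Vardi [20]. Our main result says that, for bounded convex models, it is as difficult as sampling with $\beta(k)\le Ak^{-a}$, as far as exponents are concerned.

The proof starts from an estimator that is allowed a limited amount of information about the unknown process. We show that the data and a simulated weighted sample together reduce this amount by a power of $n$. After boundedly many repetitions the information is no longer needed.

Section 2 contains the results, Section 3 the proofs, and Section 4 some open questions. No result of [10] is used.

## 2 Minimax Rates

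Fix $a>0$ and $A>0$. Let $\mathcal P$ be a set of laws on $\mathbb R^d$, and let $T$ map $\mathcal P$ into a separable metric space. We use the following assumptions.

**(A1)** $\mathcal P$ is convex, and $P\le KP_0$ for all $P\in\mathcal P$, where $P_0$ is a probability measure and $K<\infty$.

**(A2)** The set $\{P\in\mathcal P:\operatorname{dist}(T(P),t)\le r\}$ is convex for every point $t$ and every $r>0$.

**(A3)** $T=(T_1,\dots,T_M)$ takes values in $[-1,1]^M\subset\mathbb R^M$, the distance is given by the maximum norm, and all sets $\{T_i\le t\}$ and $\{T_i\ge t\}$ are convex.

The law $P_0$ may be Cauchy, so supports need not be bounded. Assumption (A2) holds for any linear parameter under any norm, and for the Hellinger and Wasserstein distances. It also holds for ratios of linear parameters, such as hazard and regression functions, under the uniform distance. Assumption (A3) implies (A2).

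The *minimax risk* of an experiment is the infimum of those $r$ for which some, possibly randomized, estimator satisfies
$$\Pr\{\operatorname{dist}(\hat T,T(P))>r\}\le1/4$$
under all laws of the experiment. We write:

- $R_\beta(n)$ for $n$ observations of a stationary sequence with $P\in\mathcal P$ and $\beta(k)\le Ak^{-a}$ for all $k\ge1$;
- $R_\alpha(n)$ for the same with $\alpha(k)\le Ak^{-a}$;
- $R_w(n)$ for a weighted sample of size $n$, with $\nu$ admissible for some $P\in\mathcal P$.

Sample sizes are rounded down to integers.

**Theorem 2.1.** Assume (A1) and (A2), and let $0<\eta<1$. There are $C$ and $n_0$, depending only on $a,A,K,\eta$, such that for $n\ge n_0$
$$\tfrac13R_w(Cn)\le R_\beta(n)\le C\,R_w(n^{1-\eta}). \tag{2.1}$$
In particular, if one of $R_\beta(n)$ and $R_w(n)$ equals $n^{-\gamma+o(1)}$, then so does the other.

**Remark 1:** The constants depend neither on the dimension nor on the size of the model, so $\mathcal P$ and $T$ may change with $n$. The mixing coefficients need not be summable.

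**Remark 2:** The first inequality is proved with functions of independence Metropolis chains. These reversible chains are therefore least favourable, in the exponent, among all β-mixing sequences with the given rate.

**Theorem 2.2.** Assume (A1) and (A3), with $M\le n^B$ for some $B>0$, and let $0<\eta<1$. There are $C$ and $n_0$, depending only on $a,A,K,\eta,B$, such that for $n\ge n_0$
$$\tfrac13R_w(Cn)\le R_\alpha(n)\le C\{R_w(n^{1-\eta})+n^{-B}\}. \tag{2.2}$$

As an application, let $s>0$, and let $\mathcal P_s$ consist of the densities on $[0,1]^d$ with $1/2\le f\le2$ and Hölder norm $\|f-1\|_{C^s}\le1$. Put $\kappa=\max(2,\,1+1/a)$.

**Theorem 2.3.** Let $1\le p\le\infty$. For the estimation of $f\in\mathcal P_s$ in the $L^p$ norm, $R_\beta(n)=n^{-\gamma_p+o(1)}$, where
$$\gamma_p=\min\Big\{\frac{s}{\kappa s+d},\ \frac{s+d/p}{\kappa s+d+d/a}\Big\}. \tag{2.3}$$
For $p=\infty$ the same holds for $R_\alpha(n)$.

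**Theorem 2.4.** Let $d=1$ and $f\in\mathcal P_s$, with distribution function $F$. For the estimation of the hazard function $H=f/(1-F)$ uniformly on $[0,1/2]$, both $R_\alpha(n)$ and $R_\beta(n)$ equal $n^{-\gamma_\infty+o(1)}$.

**Remark 3:** By (2.3), the independent exponent $s/(2s+d)$ survives exactly when $a\ge1$ and $p\le a(2+d/s)$. The bound in [10], at its best bandwidth, has exponent $1/3$. For $s=2$ and $d=1$ this equals $\gamma_\infty$ only when $a=1$. It can be improved when $a>1$, and no estimator attains it over the whole class when $a<1$.

## 3 Proofs

We first prove six lemmas. The letter $C$ denotes constants that depend only on the fixed parameters, and KL is the Kullback–Leibler divergence.

We use the following median device [15]. Suppose that $k$ independent estimates each have error at most $r$ with probability at least $2/3$. Choose one that lies within $2r$ of more than half of them, if there is one. By Hoeffding's inequality, the error is then at most $3r$ with probability at least $1-e^{-k/18}$.

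The first lemma uses the monotone coupling of the independence sampler [4]. Chains with long holding times also serve as extremal examples in [8].

**Lemma 3.1.** A weighted sample of size $Cn$ can be transformed, by a randomization not depending on $\nu$, into $n$ variables with the following property. Their law is within $1/12$ in total variation of that of a stationary sequence with marginal $P$ and $\beta(k)\le Ak^{-a}$.

**Proof:** Let $V_i$ be independent and uniform on $[0,1]$. At step $i$, move from the current state $(x,l)$ to $(X_i,L_i)$ if $V_i\le L_i/l$. This is the Metropolis chain with proposal $\mu_\nu$ and invariant law $\nu$.

Run two copies with the same proposals and the same $V_i$, from weights $l'\le l$. Until the heavier copy moves, the other has weight at most $l$. When the heavier copy moves, both move and they merge. This has probability at least $1/l$ at each step. Hence, with $\xi$ standard exponential,
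$$\beta(k)\le2\,\nu(e^{-k/L})=2\,E\,\nu(L>k/\xi)\le2\,\Gamma(a+1)k^{-a}.$$
The weight is stochastically smaller under $\mu_\nu$ than under $\nu$. So the same bound holds for the distance from stationarity after $k$ steps started from $\mu_\nu$. Discard the first $C$ steps, and then record the first coordinate at every $C$th step. ∎

**Lemma 3.2.** Assume (A1). Let $r>R_w(m_0)$ and $b_0>0$. There are a finite partition of $\mathbb R^d$ and a randomized estimator $\hat t$ with finitely many values, such that:

1. $\hat t$ uses only the cells and the weights of $m\le C(b_0)m_0$ weighted observations;
2. its error exceeds $r_0=4r$ with probability at most $b_0$, whenever $P\in\mathcal P$ and $\nu$ is admissible with weights in $\mathcal L=\{2^i:1\le2^i\le n\}$.

**Proof:** The median device gives error at most $3r$ outside probability $b_0/2$. By (1.1), $\nu(1/L)\ge a/(1+a)$. So every $\mu_\nu$ in question is at most $K(1+1/a)$ times the product of $P_0$ and counting measure on $\mathcal L$. The joint laws of the sample and the randomization are therefore all bounded by one finite measure.

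By separability, we can move the estimator by at most $r$, outside a set of arbitrarily small measure, so that it takes finitely many values. Its level sets can be approximated in the same measure by finite unions of product sets. These generate the partition. ∎

From now until the proof of Theorem 2.3, observations are replaced by their cells, and laws by vectors indexed by the cells. The vector of $P_0$ is $\lambda$. Operations on vectors are pointwise, $0/0=0$, and $\langle v\rangle=\sum_xv(x)$.

Define sets of times by
$$\mathcal C_0=\{1\},\qquad q_j=\max\mathcal C_j,\qquad \mathcal C_{j+1}=\mathcal C_j\cup(\mathcal C_j+q_j+2^j).$$
Then $\mathcal C_j$ has $2^j$ points and $q_j=2^j(1+j/2)$. Such Cantor-type blocks are used in [13]. Let $\Pi_j$ be the law of $(X_t)_{t\in\mathcal C_j}$. For a signed measure on blocks, let $\mathsf m(\cdot)$ be the average of its one-dimensional marginals.

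The next lemma splits the effect of a perturbation of a block into contributions of the different time scales. The vectors $e_j$ play the role of the weight function in Viennet's variance inequality [21].

**Lemma 3.3.** Let the sequence have marginal $p$ and $\beta(k)\le Ak^{-a}$. There are vectors $e_j$, depending only on its law, with $0\le e_j\le Cp$ and $\langle e_j\rangle\le C2^{-ja}$, and with the following property. If $|\varphi|\le2$ and $\Pi_J\varphi=0$, then
$$\mathsf m(\varphi\Pi_J)=\sum_{j=0}^J\delta_j,\qquad|\delta_j|\le e_j,\qquad\langle\delta_j^2/e_j\rangle\le2^{j-J}\,\Pi_J\varphi^2. \tag{3.1}$$

**Proof:** For $j\ge1$ put $G_j=\Pi_j\wedge\Pi_{j-1}^{\otimes2}$ and $B_j=\Pi_j-G_j$. The mass $b_j$ of $B_j$ is at most $\min(1,A2^{-(j-1)a})$. Starting from $\varphi_J=\varphi$, we define functions $\varphi_j$ with $\Pi_j\varphi_j=0$.

Given $\varphi_j$, let
$$c_j=B_j\varphi_j,\qquad \psi=\var\varphi_j\,\frac{dG_j}{d\Pi_{j-1}^{\otimes2}}.$$
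Under $\Pi_{j-1}^{\otimes2}$, the function $\psi$ has mean $-c_j$ and second moment at most $\Pi_j\varphi_j^2$. Let $\psi_1,\psi_2$ be the conditional expectations of $\psi+c_j$ given the first and the second half of the block. They are orthogonal, so
$$\Pi_{j-1}\psi_1^2+\Pi_{j-1}\psi_2^2\le\Pi_j\varphi_j^2.$$
Regard both as functions of one half-block and put $\varphi_{j-1}=(\psi_1+\psi_2)/2$. Then
$$\Pi_{j-1}\varphi_{j-1}^2\le\tfrac12\Pi_j\varphi_j^2,\qquad\|\varphi_{j-1}\|_\infty\le(1+b_j)\|\varphi_j\|_\infty,$$
and
$$\mathsf m(\varphi_j\Pi_j)=\mathsf m(\varphi_{j-1}\Pi_{j-1})+\delta_j,\qquad\text{where}\quad\delta_j=\mathsf m(\varphi_jB_j)-c_jp.$$
Finally let $\delta_0=\varphi_0p$.

All the $\varphi_j$ are bounded by $C_0=2\prod_{i\ge0}(1+A2^{-ia})$. Take $e_0=C_0p$ and $e_j=C_0(\mathsf m(B_j)+b_jp)$. Then $|\delta_j|\le e_j\le2C_0p$, and $\langle e_j\rangle=2C_0b_j$ for $j\ge1$.

By the Cauchy–Schwarz inequality, both $\langle\mathsf m(\varphi_jB_j)^2/\mathsf m(B_j)\rangle$ and $c_j^2/b_j$ are at most $B_j\varphi_j^2$. Since $(x,e)\mapsto x^2/e$ is subadditive, $\langle\delta_j^2/e_j\rangle\le\Pi_j\varphi_j^2$. This also holds for $j=0$, and (3.1) follows. ∎

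We now show that all laws with such a decomposition give weighted observations close to one common law.

**Lemma 3.4.** Let $\Lambda\ge J+2$ and $\varepsilon=2^{-Ja}$. Let $\bar p$ be a probability vector, and let $0\le e_j\le\Lambda\bar p$ and $\langle e_j\rangle\le\Lambda2^{-ja}$ for $0\le j\le J$. There is a law $\rho$, determined by these data, with the following property. Suppose that a probability vector $p\le K\lambda$ satisfies
$$p-\bar p=\delta_++\sum_{j=0}^J\delta_j,\qquad\delta_+\ge0,\qquad|\delta_j|\le e_j,$$
$$\langle\delta_+\rangle\le\Lambda\varepsilon,\qquad\sum_{j=0}^J2^{-j}\langle\delta_j^2/e_j\rangle\le\Lambda2^{-J}\varepsilon.$$
Then some $\nu$ admissible for $p$, with weights in $\{1,2,4,\dots,2^J\}$, satisfies
$$\mathrm{KL}(\mu_\nu\|\rho)\le\Lambda^C2^{-J(1+a)}. \tag{3.2}$$

**Proof:** Put $V_0=\bar p$, $V_{J+1}=0$, and $V_j=\min(\bar p,\Lambda\sum_{i\ge j}e_i)$ for $1\le j\le J$. Let $\bar v_j=V_j-V_{j+1}\ge0$. Then $V_j\ge e_j/\Lambda$, and $\bar v_j\le\Lambda e_j$ for $j\ge1$.

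We split $p=v_++\sum_jv_j$, cell by cell. Write $\Delta=p-\bar p$. Where $\Delta\ne0$, one of the $J+2$ terms of its decomposition has the sign of $\Delta$ and modulus at least $|\Delta|/\Lambda$.

- If $\Delta=0$, or if this term is $\delta_+$, put $v_+=\Delta$ and $v_j=\bar v_j$ for all $j$.
- If this term is $\delta_k$, put $v_+=0$, $v_j=\bar v_j$ for $j<k$, and $v_j=\bar v_j(1+\Delta/V_k)$ for $j\ge k$.

In the second case $-\Delta\le\min(\bar p,\Lambda e_k)\le V_k$, so $v_j\ge0$. Also $|\Delta|/V_k\le\Lambda^2$, and
$$\sum_j2^{-j}\frac{(v_j-\bar v_j)^2}{\bar v_j}\le2^{-k}\frac{\Delta^2}{V_k}\le\Lambda^32^{-k}\frac{\delta_k^2}{e_k}.$$
Summing over the cells gives
$$\langle v_j\rangle\le2\Lambda^42^{-ja},\qquad\langle v_+\rangle\le\Lambda^2\varepsilon,\qquad\sum_j2^{-j}\Big\langle\frac{(v_j-\bar v_j)^2}{\bar v_j}\Big\rangle\le\Lambda^42^{-J}\varepsilon. \tag{3.3}$$

Let $i_0$ be the least integer with $2^{i_0a}\ge3\Lambda^4/(1-2^{-a})$, so that $2^{i_0}\le\Lambda^C$. Give the part $v_j$ the weight $l_j=\max(1,2^{j-i_0})$, and give $v_+$ the weight $l_J$. The resulting $\nu$ is admissible, because for $t\ge1$
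$$\nu(L>t)\le\sum_{j:\,2^j>2^{i_0}t}3\Lambda^42^{-ja}\le t^{-a}.$$
Let $\rho$ be the normalization of the measure that puts $\bar v_j/l_j$ at weight $l_j$ for each $j$, and in addition $\varepsilon\lambda/l_J$ at weight $l_J$.

The function $\mathcal D(u,w)=\langle u\log(u/w)-u+w\rangle$ is homogeneous and subadditive, and
$$\langle u\rangle\,\mathrm{KL}\Big(\frac u{\langle u\rangle}\Big\|\frac w{\langle w\rangle}\Big)\le\mathcal D(u,w)\le\Big\langle\frac{(u-w)^2}{w}\Big\rangle.$$
Therefore
$$\nu(1/L)\,\mathrm{KL}(\mu_\nu\|\rho)\le\sum_j\frac{\mathcal D(v_j,\bar v_j)}{l_j}+\frac{\mathcal D(v_+,\varepsilon\lambda)}{l_J}.$$
Since $v_+\le K\lambda$, we have $\mathcal D(v_+,\varepsilon\lambda)\le\langle v_+\rangle\log(K/\varepsilon)+\varepsilon$. Now (3.2) follows from (3.3), $1/l_j\le2^{i_0-j}$ and $\nu(1/L)\ge a/(1+a)$. ∎

If $p$ is the cell vector of $P$, we lift this $\nu$ to $\mathbb R^d$ by drawing $X$ from $P$ and then $L$ given the cell of $X$. The lifted law is admissible for $P$.

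For the main lemma, assume (A1) and (A2), and take $\hat t,m,r_0,b_0$ from Lemma 3.2. Fix a prior on finitely many processes with marginals in $\mathcal P$ and $\beta(k)\le Ak^{-a}$. Let $\theta$ be the random process index, $P_\theta$ its marginal, and $p_\theta$ the cell vector of $P_\theta$. Write $X^\tau=(X_1,\dots,X_\tau)$.

A *$(\tau,I,r,b)$-hint* is a random element $U$ of the range of $\hat t$ such that:

1. $U$ is conditionally independent of the data given $(\theta,X^\tau)$;
2. $\Pr\{\operatorname{dist}(U,T(P_\theta))>r\}\le b$;
3. $E\,\mathrm{KL}\big(\operatorname{law}(U\mid\theta,X^\tau)\,\big\|\,Q(\cdot\mid X^\tau)\big)\le I$ for some Markov kernel $Q$.

Condition 3 implies that the conditional mutual information $\mathbf I(U;\theta\mid X^\tau)$ is at most $I$. Step 1 below is the pinning argument of [14, 16], which Blanc and Valiant [1] have used to compare contamination models.

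**Lemma 3.5.** Let $n$ be large, $\sqrt n\le N\le n$ and $I+1\le N$. If there is a $(\tau,I,r,b)$-hint, then there is a $(\tau',I',r',b')$-hint with
$$\tau'\le\tau+N,\qquad I'=\frac{m(\log n)^C}{N}(I+1),\qquad r'=2r+r_0,\qquad b'=b+b_0+\frac C{\log n}.$$

**Proof:** Replace $U$ by a new symbol $\dagger$ whenever $\operatorname{dist}(U,T(P_\theta))>r$. This keeps condition 1 and increases the mutual information by at most $\log2$. Let $J$ be the largest integer with $2^{J(1+a)}\le N/(I+1)$, and put $\varepsilon=2^{-Ja}$.

*Step 1: a time at which the hint says little about the next block.* Let $\tau_i=\tau+2q_Ji$ for $0\le i\le k$, where $k=\lfloor N/(2q_J)\rfloor$. For large $n$ we have $k\ge1$ and $(I+1)/k\le C\varepsilon\log n$. The chain rule and condition 1 give
$$\sum_{i<k}\mathbf I(U;X^{\tau_{i+1}}\mid X^{\tau_i})\le I+1.$$
The vectors $\pi_i=E[p_\theta\mid X^{\tau_i}]$ form a martingale, so by (A1)
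$$\sum_{i<k}E\langle(\pi_{i+1}-\pi_i)^2/\lambda\rangle\le K.$$
Hence there is a nonrandom $i$ for which both $i$th terms are at most $C\varepsilon\log n$. Put $\tau'=\tau_i$, $W=X^{\tau'}$, $\bar p=\pi_i$ and $Z=(X_{\tau'+q_J+t})_{t\in\mathcal C_J}$. Then
$$\mathbf I(U;Z\mid W)+E\big\langle(E[p_\theta\mid W,Z]-\bar p)^2/\lambda\big\rangle\le C\varepsilon\log n. \tag{3.4}$$

*Step 2: an independent block.* Write $\Pi_\theta$ for the block law $\Pi_J$ of process $\theta$. Let $Z^*$ have conditional law $\Pi_\theta$ given $(\theta,W,U)$. By β-mixing and condition 1, the laws of $(\theta,W,U,Z)$ and $(\theta,W,U,Z^*)$ are within $A\varepsilon$ in total variation.

Put $\bar\Pi=E[\Pi_\theta\mid W]$, and let $y$ be the density of $E[\Pi_\theta\mid W,U]$ with respect to $\bar\Pi$. The squared Hellinger distance is bounded by KL and by twice the total variation distance. The triangle inequality through $\operatorname{law}(Z\mid W,U)$ and $\operatorname{law}(Z\mid W)$, with (3.4), gives
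$$E\,\bar\Pi(\sqrt y-1)^2\le C\varepsilon\log n.$$
Write $y-1=\varphi+\zeta$, where $\varphi=\min(y-1,1)$ and $\zeta=(y-2)_+$. Then $|\varphi|\le1$ and $\varphi^2+\zeta\le12(\sqrt y-1)^2$.

Next, for a cell $x$, let $\xi=(p_\theta(x)-\bar p(x))/\lambda(x)$ and $g(W,Z^*)=E[\xi\mid W,Z^*]$. We may take $|\xi|,|g|\le K$ everywhere. Then
$$Eg(W,Z^*)^2=E\big[2\xi g(W,Z^*)-g(W,Z^*)^2\big]\le E\big(E[\xi\mid W,Z]\big)^2+6K^2A\varepsilon,$$
where we replaced $Z^*$ by $Z$ in the middle expression. So, by (3.4), the vector $\sigma\ge0$ defined by
$$\sigma(x)^2=\operatorname{Var}\big(E[p_\theta(x)\mid W,Z^*]\ \big|\ W\big)$$
satisfies $E\langle\sigma^2/\lambda\rangle\le C\varepsilon\log n$.

Let $\Lambda=(\log n)^2$. By Markov's inequality, outside an event of probability $C/\log n$,
$$\bar\Pi(\varphi^2+\zeta)\le\Lambda\varepsilon,\qquad\langle\sigma\rangle^2\le\langle\sigma^2/\lambda\rangle\le\Lambda\varepsilon. \tag{3.5}$$

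*Step 3: decomposition of the posterior mean.* Fix values of $(W,U)$ for which (3.5) holds, and put $p=E[p_\theta\mid W,U]$. Let $\bar E$ denote integration in $\theta$ under its conditional law given $W$ alone, with the function $\varphi$ held fixed. Then
$$p-\bar p=\mathsf m(\zeta\bar\Pi)+\bar E\,\mathsf m\big((\varphi-\Pi_\theta\varphi)\Pi_\theta\big)+\bar E\big[(\Pi_\theta\varphi)\,p_\theta\big]. \tag{3.6}$$

The first term, which we call $\delta_+$, is nonnegative and has mass at most $\Lambda\varepsilon$.

For the second term, apply Lemma 3.3 to each $\theta$ and average. The averaged vectors $e_j$ depend only on $W$, and satisfy $e_j\le C\bar p$ and $\langle e_j\rangle\le C2^{-ja}$. By the joint convexity of $x^2/e$, the second term equals $\sum_j\delta_j$ with $|\delta_j|\le e_j$ and $\langle\delta_j^2/e_j\rangle\le2^{j-J}\Lambda\varepsilon$.

The third term, which we call $\delta_*$, has modulus at most $\bar p$. Since $\bar\Pi\varphi=-\bar\Pi\zeta$,
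$$\delta_*=\bar E\big[(\Pi_\theta\varphi)(p_\theta-\bar p)\big]-(\bar\Pi\zeta)\bar p.$$
The expectation here is the covariance of $\varphi(Z^*)$ and $E[p_\theta\mid W,Z^*]$ when $Z^*\sim\bar\Pi$. Its modulus is at most $(\bar\Pi\varphi^2)^{1/2}\sigma$. Thus
$$|\delta_*|\le e_*:=\min\big(\bar p,\ \sqrt{\Lambda\varepsilon}\,\sigma+\Lambda\varepsilon\bar p\big),\qquad\langle\delta_*^2/e_*\rangle\le\langle e_*\rangle\le2\Lambda\varepsilon.$$
The vector $e_*$ also depends only on $W$.

Add $\delta_*$ to $\delta_J$ and $e_*$ to $e_J$. For large $n$, Lemma 3.4 now applies with $\Lambda^2$ in place of $\Lambda$. It gives a law $\rho_W$ that does not depend on $U$, and a law $\nu$ admissible for $P'=E[P_\theta\mid W,U]$, such that
$$\mathrm{KL}(\mu_\nu\|\rho_W)\le(\log n)^C(I+1)/N. \tag{3.7}$$
Here the divergence is computed on cells and weights, and we used the maximality of $J$. For values of $W$ at which the bound on $\langle\sigma^2/\lambda\rangle$ fails, choose $\rho_W$ arbitrarily.

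*Step 4: the new hint.* Draw $m$ independent observations from $\mu_\nu$ if (3.5) holds and $U\ne\dagger$, and from $\rho_W$ otherwise. Let $U'$ be the value of $\hat t$ on this sample.

Condition 1 holds at time $\tau'$. Let $Q(\cdot\mid W)$ be the law of $\hat t$ under $\rho_W^{\otimes m}$. Condition 3 then holds with $I'$, by (3.7), convexity and data processing.

If $U\ne\dagger$, every $\theta$ with positive probability given $(W,U)$ has $\operatorname{dist}(T(P_\theta),U)\le r$. By (A1) and (A2), the mixture $P'$ belongs to $\mathcal P$ and has $\operatorname{dist}(T(P'),U)\le r$. Hence $\operatorname{dist}(T(P_\theta),T(P'))\le2r$. If also (3.5) holds, then $U'$ is within $r_0$ of $T(P')$ outside conditional probability $b_0$. This proves condition 2. ∎

The last lemma concerns strong mixing. Let $\Phi(z)=z^2/2$ for $|z|\le1$ and $\Phi(z)=|z|-1/2$ otherwise. For a function $g$ on the cells and an integer $\ell$, put
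$$N_p(g)=\sum_{j\ge0:\,2^j\le\ell}2^{-j}\max\big\{\langle e\,\Phi(2^jg)\rangle:\ 0\le e\le p,\ \langle e\rangle\le2^{-ja}\big\}.$$

**Lemma 3.6.** There is $C_1\ge1$ such that, if the marginal is $p$ and $\alpha(k)\le Ak^{-a}$,
$$\Pr\Big\{\Big|\sum_{t\le\ell}g(X_t)-\ell\langle pg\rangle\Big|>1+C_1\ell N_p(g)\Big\}\le\frac14.$$

**Proof:** Let $Q_\xi$ be the decreasing quantile function of $|\xi|$, and put $\|\xi\|_{(u)}=\int_0^uQ_\xi$. This is a norm in $\xi$ and is concave in $u$. The maximum in $N_p(g)$ equals $\|\Phi(2^jg(X_1))\|_{(2^{-ja})}$. Rio's inequality [17] states that $|\operatorname{Cov}(\xi,\xi')|\le4\int_0^\alpha Q_\xi Q_{\xi'}$, where $\alpha$ is the mixing coefficient between $\xi$ and $\xi'$.

Let $Y_t=g(X_t)-\langle pg\rangle$ and $S_i=Y_1+\dots+Y_i$, with $S_i=0$ for $i\le0$. Fix $i\le\ell$ and put $D_j=\Phi'(S_{i-2^j})-\Phi'(S_{i-2^{j+1}})$. By convexity and telescoping,
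$$\Phi(S_i)-\Phi(S_{i-1})\le Y_i\Phi'(S_i)\le4\Phi(Y_i)+\sum_{j:\,2^j\le\ell}Y_iD_j.$$
We have $|D_j|\le2$ and
$$D_j^2\le8\,\Phi(S_{i-2^j}-S_{i-2^{j+1}})\le8\cdot2^{-j}\sum_t\Phi(2^jY_t),$$
where the sum has at most $2^j$ terms. Also $2^j|yz|\le2\Phi(2^jy)+z^2/4$ for $|z|\le2$. Rio's inequality therefore gives
$$|EY_iD_j|\le C2^{-j}\|\Phi(2^jY_1)\|_{(2^{-ja})}.$$
Now $\Phi(2^jY_1)\le2\Phi(2^jg(X_1))+2E\Phi(2^jg(X_1))$, and $uE|\xi|\le\|\xi\|_{(u)}$. Summing over $i$ and $j$ gives $E\Phi(S_\ell)\le C\ell N_p(g)$. The lemma follows from $|S_\ell|\le\Phi(S_\ell)+1/2$ and Markov's inequality. ∎

**Proof of Theorem 2.1.** Apply an estimator for β-mixing data to the output of Lemma 3.1. Its error probability rises from $1/4$ to at most $1/3$. The median device then gives the first inequality.

For the second, let $r>R_w(n^{1-\eta})$, $k=\lceil2/\eta\rceil+1$ and $N=\lfloor n/k\rfloor$. Use Lemma 3.2 with $b_0=1/(8k+8)$, so that $m\le Cn^{1-\eta}$. Fix a finitely supported prior.

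Apply $\hat t$ to $m$ independent observations from $P_\theta$, all of weight one. By (A1) this is a $(0,m\log K,r_0,b_0)$-hint. Now apply Lemma 3.5 $k$ times. For large $n$ the information bounds satisfy $I_i+1\le N$ and
$$I_{i+1}\le n^{-\eta/2}(I_i+1).$$
The last hint therefore has time at most $n$, information at most $3n^{-\eta/2}$, radius at most $2^{k+1}r_0$, and error probability at most $1/8+Ck/\log n$.

Replace this hint by a draw from its kernel $Q$, which uses only the data. By Pinsker's inequality, the error probability increases by at most $(3n^{-\eta/2}/2)^{1/2}$. So there is $n_0$, not depending on the prior or the partition, such that for $n\ge n_0$ some estimator has Bayes error probability at most $1/4$ at radius $2^{k+1}r_0$.

The Markov kernels from cell sequences of length $n$ to the finite range of $\hat t$ form a compact convex set, and each error probability is linear on it. By von Neumann's minimax theorem, for any finite family of processes one kernel has all error probabilities at most $1/4$. By compactness, one kernel does so for all processes. Hence $R_\beta(n)\le2^{k+3}r$. Letting $r$ decrease to $R_w(n^{1-\eta})$ proves (2.1). The last assertion follows on letting $\eta\to0$. ∎

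**Proof of Theorem 2.2.** The first inequality holds because $R_\alpha\ge R_\beta$. For the second, take $r>\max(R_w(n^{1-\eta}),n^{-B})$, use Lemma 3.2 with $b_0=1/4$, and put $\ell=\lfloor n^{1-\eta/2}\rfloor$.

*Step 1: one test.* Fix $i$ and $t$. We construct a test between
$$\mathcal P_+=\{T_i\ge t+3r_0\}\qquad\text{and}\qquad\mathcal P_-=\{T_i\le t\}$$
from $\ell$ consecutive observations, with both error probabilities at most $1/4$. We may suppose that both sets are nonempty.

Let $\mathcal K$ be the bounded convex set of all $(p,p',(e_j)_{2^j\le\ell})$ such that $p$ and $p'$ are cell vectors of members of $\mathcal P_+$ and $\mathcal P_-$ respectively, and
$$e_0=C_1(p+p'),\qquad0\le e_j\le e_0,\qquad\langle e_j\rangle\le2C_12^{-ja}.$$
For $z$ in the closure of $\mathcal K$ put
$$G(g,z)=\langle(p-p')g\rangle-\sum_j2^{-j}\langle e_j\Phi(2^jg)\rangle.$$
The conjugate of $\Phi$ is $y^2/2$ on $[-1,1]$ and is infinite elsewhere. The formula for the conjugate of a sum, applied in each cell, gives
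$$\sup_gG(g,z)=\min\Big\{\frac12\sum_j2^{-j}\langle\delta_j^2/e_j\rangle:\ \sum_j\delta_j=p-p',\ |\delta_j|\le e_j\Big\}. \tag{3.8}$$
This is a finite convex function of $z$, since $\delta_0=p-p'$ is allowed.

We claim that (3.8) exceeds $3/\ell$ on $\mathcal K$ for large $n$. Suppose it does not at some point. Let $J$ be the largest integer with $2^{J(1+a)}\le\ell$. Merge all indices $j\ge J$ into $J$ by adding the corresponding $\delta_j$ and $e_j$. Then $\langle\delta_J^2/e_J\rangle\le\langle e_J\rangle\le C2^{-Ja}$.

Lemma 3.4 applies to both $p$ and $p'$, with $\bar p=(p+p')/2$, $\Lambda=(\log n)^2$, the terms $\pm\delta_j/2$, and $\delta_+=0$. The two resulting weighted samples of size $m$ have divergence at most $m(\log n)^C/\ell=o(1)$ from one common law. But $\hat t$ distinguishes them with error probabilities at most $1/4$. This contradiction proves the claim.

By convexity along segments from the relative interior, (3.8) is at least $3/\ell$ on the compact closure of $\mathcal K$. Since $G$ is concave in $g$ and affine in $z$, the minimax theorem gives one $g$ with $G(g,z)\ge5/(2\ell)$ for all $z\in\mathcal K$. Take for $e_j$ the sum of the $j$th maximizers in $N_p(g)$ and $N_{p'}(g)$, multiplied by $C_1$. Then, for all $p$ and $p'$,
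$$\ell\langle pg\rangle-C_1\ell N_p(g)\ge\ell\langle p'g\rangle+C_1\ell N_{p'}(g)+5/2.$$
By Lemma 3.6, comparing $\sum_{t\le\ell}g(X_t)$ with a suitable fixed threshold is the required test.

*Step 2: all tests at once.* Let $i\le M$, and let $t$ run over $-1,-1+r_0,\dots$ up to the first point exceeding $1$. There are $M'\le Cn^{2B}$ tests. Call a test wrong if $P$ belongs to one of its hypotheses and it chooses the other.

Take majority votes over an odd number, of order $n^{\eta/4}$, of stretches of length $\ell$ separated by gaps of length $\ell$. By Chebyshev's inequality, each vote is wrong with probability at most $\omega=n^{-c}$, for some $c>0$. We choose $c$ so that also $\alpha(\ell)\le\omega$. Call these votes level $0$. A vote of level $k+1$ is the majority of three votes of level $k$, computed on stretches separated by gaps of length $\ell$.

Let $\mathcal E_k$ be the set of wrong tests at level $k$. Each test belongs to it with probability at most $3^k\omega$. We show by induction that
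$$\Pr\{\#\mathcal E_k>M_k\}=o(1),\qquad M_k=M'\omega^{k/2}. \tag{3.9}$$
This is trivial for $k=0$. For two of the three stretches, let $\xi,\xi'$ be the indicator vectors of their level $k$ sets of wrong tests, each replaced by zero if its set has more than $M_k$ elements.

For bounded Hilbert space valued variables with mixing coefficient $\alpha$, Dehling and Philipp [6, Lemma 2.2] give
$$|E(\xi\cdot\xi')-E\xi\cdot E\xi'|\le15\,\alpha\operatorname{ess\,sup}\|\xi\|\operatorname{ess\,sup}\|\xi'\|.$$
So $E(\xi\cdot\xi')\le(3^k+15)\omega M_k$. Since $\mathcal E_{k+1}$ lies in the union of the three pairwise intersections, Markov's inequality gives (3.9) for $k+1$.

For some bounded $k$ we have $M_k<1$. The votes of that level use $O(n^{1-\eta/4})$ observations, and none is wrong with probability $1-o(1)$, uniformly over the class. Estimate $T_i$ by the least grid point $t$ whose test chooses $\mathcal P_-$. If no test is wrong, every error is at most $3r_0=12r$. ∎

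**Proof of Theorem 2.3.** By Theorem 2.1 it suffices to show that $R_w(n)=n^{-\gamma_p+o(1)}$. The assertion on $R_\alpha$ then follows from Theorem 2.2, applied to the values of $f/2$ on a polynomially fine grid, and interpolation.

*Lower bound.* Divide $[0,1]^d$ into cubes of side $h$. Let $E$ be one of these cubes, or their union, and let $u$ be its volume. Let $\delta$ be a sum of smooth bumps with integral zero, height $ch^s$ and arbitrary signs, one in each cube of $E$. For small $c$ we have $1+\delta\in\mathcal P_s$.

Put $z=1$ if $a\ge1$ and $z=h^s$ if $a<1$. Give the part $(z/2)1_E+\delta$ of this density the weight $l=(zu)^{-1/a}$, and give the rest weight one. This is admissible. The divergence between two of the laws $\mu_\nu$ is at most the number of differing signs times
$$Ch^{2s+d}/(zl)=Ch^{\kappa s+d}u^{1/a}.$$
Choose $h$ so that this is a small multiple of $1/n$. For $u=h^d$, the two-point bound gives a risk of order at least $h^{s+d/p}$. For $u=1$, Fano's lemma with the Varshamov–Gilbert bound gives order at least $h^s$; see [19, Chapter 2]. These are the two terms of (2.3).

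*Upper bound.* Fix $1<r<\min(2,1+a)$, and put $\kappa'=r/(r-1)$ and $n'=n/\log n$. Let $\Omega_\nu(E)=\nu(L^{r-1};X\in E)$. By (1.1) and $f\le2$,
$$\Omega_\nu(E)\le C\operatorname{vol}(E)^{1-(r-1)/a}. \tag{3.10}$$

On each dyadic cube $Q$ of volume at least $1/n$, take the rescaled Legendre polynomials $\psi$ of degree less than $s$. They are uniformly bounded and vanish outside $Q$. We have $\mu_\nu|L\psi(X)|^r\le C\Omega_\nu(Q)$. Independent centered variables satisfy $E|\sum\xi_i|^r\le2\sum E|\xi_i|^r$ [22]. So medians of $C\log n$ means estimate all the numbers $\mu_\nu(L\psi(X))$, with probability at least $3/4$, to within
$$C(n')^{-1/\kappa'}\Omega_\nu(Q)^{1/r}.$$

Output the density $f'\in\mathcal P_s$ of any admissible $\nu'$ for which all these inequalities hold with $\nu'$ in place of $\nu$. We first round the estimates to multiples of $n^{-2}$, so that this choice is measurable.

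We have $\int f\psi=\mu_\nu(L\psi(X))/\mu_\nu(L)$ and $1\le\mu_\nu(L)\le1+1/a$, and the constant function is one of the $\psi$. With $\Omega=\Omega_\nu+\Omega_{\nu'}$, polynomial approximation gives, for $x$ in a cube $Q$ of side $h$,
$$|f-f'|(x)\le Ch^s+C(n')^{-1/\kappa'}h^{-d}\,\Omega(Q)^{1/r}.$$
The last term is at most $C(n'h^du^{1/a})^{-1/\kappa'}$ provided that
$$\Omega(Q)\le C'u^{-(r-1)/a}\operatorname{vol}(Q). \tag{3.11}$$
For $C'$ large, (3.11) always holds with $u=h^d$, by (3.10). For fixed $u$, the union of the maximal cubes violating (3.11) has volume at most $u$, again by (3.10).

Now optimize over $h$, and put $u_0=(n')^{-d/(\kappa's+d+d/a)}$. We get $\|f-f'\|_\infty\le Cu_0^{s/d}$. For $u_0\le u\le1$ we also get
$$|f-f'|\le C(n'u^{1/a})^{-s/(\kappa's+d)}$$
outside a set of volume $u$. Integration in $u$ yields
$$\|f-f'\|_p\le C\log n\,\max\big\{(n')^{-s/(\kappa's+d)},\ u_0^{s/d+1/p}\big\}.$$
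Finally $\kappa'\to\kappa$ as $r$ increases to $\min(2,1+a)$. ∎

**Proof of Theorem 2.4.** On $[0,1/2]$ we have $1-F\ge1/4$. If $\hat f$ estimates $f$, then
$$\hat H(x)=\frac{\hat f(x)}{\max\big(1/4,\int_x^1\hat f\,\big)}$$
has uniform error at most $C\|\hat f-f\|_\infty$ there. This gives the upper bound for $R_\alpha$, and hence for $R_\beta$.

For the lower bound, place the single bump of the previous proof in $[0,1/2]$. The two densities differ by an amount of order $h^s$, and their distribution functions differ by $O(h^{s+1})$. So their hazard functions differ by an amount of order $h^s$, and $R_w(n)\ge cn^{-\gamma_\infty}$. The first inequality of (2.1) completes the proof. ∎

## 4 Conclusions

For convex models with uniformly bounded densities and losses with convex balls, finding the minimax exponent under polynomial β-mixing is a problem about independent observations. The same holds under polynomial strong mixing for the uniform losses of (A3). In these problems, arbitrary dependence is no more harmful to the exponent than the repetition of observations in a Metropolis chain.

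The comparison does not determine logarithmic factors. Its estimator is obtained from a minimax theorem and depends on $a$ and $A$. We do not know whether $n^{1-\eta}$ can be replaced by a constant multiple of $n$, or whether convexity can be dropped.

## References

[1] G. Blanc and G. Valiant, *Adaptive and oblivious statistical adversaries are equivalent*, Proc. 57th ACM Symposium on Theory of Computing (2025)

[2] R.C. Bradley, *Basic properties of strong mixing conditions. A survey and some open questions*, Probab. Surveys **2**, 107-144 (2005)

[3] Z. Cai and G.G. Roussas, *Uniform strong estimation under α-mixing, with rates*, Statist. Probab. Lett. **15**, 47-55 (1992)

[4] J.N. Corcoran and R.L. Tweedie, *Perfect sampling from independent Metropolis-Hastings chains*, J. Statist. Plann. Inference **104**, 297-314 (2002)

[5] N. Deb and D. Mukherjee, *Trade-off between dependence and complexity for nonparametric learning: an empirical process approach*, arXiv:2401.08978 (2024)

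[6] H. Dehling and W. Philipp, *Almost sure invariance principles for weakly dependent vector-valued random variables*, Ann. Probab. **10**, 689-701 (1982)

[7] D.L. Donoho and R.C. Liu, *Geometrizing rates of convergence, II*, Ann. Statist. **19**, 633-667 (1991)

[8] P. Doukhan, P. Massart and E. Rio, *The functional central limit theorem for strongly mixing processes*, Ann. Inst. H. Poincaré Probab. Statist. **30**, 63-82 (1994)

[9] B.E. Hansen, *Uniform convergence rates for kernel estimation with dependent data*, Econometric Theory **24**, 726-748 (2008)

[10] W.-J. Horng, *Uniformly consistency of the Cauchy-transformation kernel density estimation underlying strong mixing*, Appl. Math. Inf. Sci. **7**, No. 1L, 5-9 (2013)

[11] E. Liebscher, *Strong convergence of sums of α-mixing random variables with applications to density estimation*, Stochastic Process. Appl. **65**, 69-80 (1996)

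[12] A. Lovas and M. Tukora, *Robust nonparametric methods for α-mixing sequences via median-of-means*, arXiv:2610.15974 (2026)

[13] F. Merlevède, M. Peligrad and E. Rio, *Bernstein inequality and moderate deviations under strong mixing conditions*, High Dimensional Probability V, IMS Collections **5**, 273-292 (2009)

[14] A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. **19**, 385-403 (2008)

[15] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983)

[16] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms, 373-387 (2012)

[17] E. Rio, *Covariance inequalities for strongly mixing processes*, Ann. Inst. H. Poincaré Probab. Statist. **29**, 587-597 (1993)

[18] K. Tribouley and G. Viennet, *$L_p$ adaptive density estimation in a β mixing framework*, Ann. Inst. H. Poincaré Probab. Statist. **34**, 179-208 (1998)

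[19] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York (2009)

[20] Y. Vardi, *Empirical distributions in selection bias models*, Ann. Statist. **13**, 178-203 (1985)

[21] G. Viennet, *Inequalities for absolutely regular sequences: application to density estimation*, Probab. Theory Related Fields **107**, 467-492 (1997)

[22] B. von Bahr and C.-G. Esseen, *Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2*, Ann. Math. Statist. **36**, 299-303 (1965)

[23] I. Ziemann and S. Tu, *Learning with little mixing*, arXiv:2206.08269 (2022)
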